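\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\fq}{{\mathfrak q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}


\begin{document}

\title[The domain of the generator of an optimal state semigroup]
{On the exact domain of the generator of an optimal state semigroup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article deals with the infinite horizon linear-quadratic problem for $y'=Ay+Bu$ in a Hilbert space $Y$, where $B$ takes values in $[\cD(A^*)]'$, the observation is bounded and the finite cost condition holds. Let $P$ be the optimal cost operator. We prove that the Laplace transform of the optimal state is the resolvent of $A-BB^*P$, taken with its natural domain. Hence this operator generates the optimal state semigroup whenever the optimal states are continuous in $Y$.
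Suppose in addition that near $t=0$ the operator $B^*e^{A^*t}$ is the sum of a term of order $t^{-\gamma}$ and a term which is $L^p$ in time, with $1/p<\min\{1/2,1-\gamma\}$. We show that the optimal states are then continuous, and that the domain can be described by means of a single fractional power of $A$. Counterexamples show that this range of $(p,\gamma)$ cannot be enlarged.
In particular, the characterization found by Acquistapace and Bucci for a class of hyperbolic-parabolic systems remains true without their constraint $\epsilon<1-\gamma$, without any of the hypotheses involving $\epsilon$, and with the finite cost condition in place of exponential stability.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

The infinite horizon linear-quadratic (LQ) problem consists in minimizing
\begin{equation}\label{e:cost}
J(u)=\int_0^\infty\big(\|Ry(t)\|_Z^2+\|u(t)\|_U^2\big)\,dt
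\end{equation}
along the solutions of $y'=Ay+Bu$, $y(0)=x$, where $A$ generates a $C_0$-semigroup on a Hilbert space $Y$. The minimum is a quadratic form $(Px,x)$, and one expects the optimal control $\hat u$ and the optimal state $\hat y$ to be linked by $\hat u=-B^*P\hat y$. The optimal states should then be the orbits of a semigroup generated by $A-BB^*P$. If $B$ is bounded, this is a bounded perturbation of $A$. Under boundary or point control, $B$ takes values outside $Y$ and the feedback becomes part of the boundary conditions. To know the closed loop system is then to know the \emph{domain} of its generator.

For parabolic problems the gain operator $B^*P$ is bounded, and the domain is known; see \cite{LT}. For hyperbolic problems the usual hypothesis is \emph{admissibility}, namely $B^*e^{A^*\cdot}\in\cL(Y,L^2(0,T;U))$. In that setting Flandoli, Lasiecka and Triggiani \cite{FLT} showed that $P$ maps the domain of the generator into $\cD(A^*)$ and that the generator acts there as $A-BB^*P$; see also \cite{BLT} and \cite{Mik}. Off this domain the gain operator is a delicate object. Staffans \cite{Sta} and M.~and G.~Weiss \cite{WW} construct the feedback from a spectral factor. When that factor is regular they express the feedback in terms of $P$, with a correction which is already visible in an example of Weiss and Zwart \cite{WZ}. Opmeer and Staffans \cite{OS} dispense with admissibility by writing the Riccati equation in Lur'e form; see \cite[Section~3]{Reis} for a recent account. There the feedback law is implicit: it is the vanishing of a factor of a certain quadratic form.

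Systems of coupled hyperbolic and parabolic partial differential equations (PDE) may belong to neither of the two classical classes. For them Acquistapace, Bucci and Lasiecka \cite{ABL05,ABL13} introduced a framework governed by two parameters. The first one, $\gamma$, measures the singularity of a component of $B^*e^{A^*t}$. The second one, $\epsilon$, enters three further hypotheses, which make the gain operator bounded on $\cD((-A)^\epsilon)$. Within this framework, with $e^{At}$ exponentially stable, Acquistapace and Bucci \cite[Theorem~1.9]{AB} proved that the domain of the generator is
\begin{equation}\label{e:AB}
\bigcap_{\vartheta\in(0,1-\gamma)}\big\{x\in\cD((-A)^\vartheta)\colon x-A^{-1}BB^*Px\in\cD(A)\big\},
\end{equation}
provided $\epsilon<1-\gamma$. Their theorem is the starting point of the present work, and it suggests the following.

\smallskip
{\bf Question.} \emph{Which properties of $(A,B,R)$ are needed in order to determine the domain of the generator, and which ones in order to write it in the form \eqref{e:AB}?}

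\smallskip
We assume throughout that $R$ is bounded, that $B$ takes values in $[\cD(A^*)]'$, and that every initial state has finite cost. For the first task nothing else is needed: as soon as the optimal states are continuous in $Y$, they form a semigroup whose generator has domain
\[
\{x\in Y\colon Px\in\cD(A^*),\ Ax-BB^*Px\in Y\}
\]
(Theorem~\ref{t:main}). For the second task the parameter $\epsilon$ plays no role. It suffices that the remaining component of $B^*e^{A^*t}$ be $L^p$ in time for one exponent with $1/p<\min\{1/2,1-\gamma\}$, and then a single value of $\vartheta$ is enough (Theorem~\ref{t:fractional}). For every other pair $(p,\gamma)$ there is a counterexample (Theorem~\ref{t:sharp}).

\smallskip
The paper is organized as follows. The next two subsections contain the framework and the statements. Theorem~\ref{t:main} is proved in Section~\ref{s:main}, and Theorem~\ref{t:fractional} in Section~\ref{s:fractional}. Section~\ref{s:examples} provides the counterexamples and ends with some consequences for PDE.

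\subsection{Underlying framework: optimal pairs under the finite cost condition}

Let $Y$, $U$, $Z$ be separable complex Hilbert spaces, let $A$ generate a $C_0$-semigroup on $Y$, and set $Y_{-1}=[\cD(A^*)]'$. The extensions of $A$ and $e^{At}$ to $Y_{-1}$ are denoted by the same symbols. We fix $\omega>0$ strictly larger than the growth bound of $e^{At}$, and write $\cD(A^\vartheta)$ for $\cD((\omega-A)^\vartheta)$. In the exponentially stable case this is $\cD((-A)^\vartheta)$. The space $\cD(A)$ carries the graph norm.

Let $B\in\cL(U,Y_{-1})$, so that $B^*\in\cL(\cD(A^*),U)$, and let $R\in\cL(Y,Z)$. For $x\in Y$ and $u\in L^2(0,\infty;U)$ the state
\begin{equation}\label{e:mild}
y(t)=e^{At}x+\int_0^te^{A(t-s)}Bu(s)\,ds
\end{equation}
is continuous with values in $Y_{-1}$. Since $A\int_0^ty=y(t)-x-B\int_0^tu$, its primitive is continuous with values in $Y$. We say that $u$ has \emph{finite cost} if there is $z\in L^2(0,\infty;Z)$ such that
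\begin{equation}\label{e:output}
R\int_0^ty(s)\,ds=\int_0^tz(s)\,ds\qquad\forall t\ge0,
\end{equation}
and then $J(u):=\|z\|_{L^2}^2+\|u\|_{L^2}^2$. This is the functional \eqref{e:cost} whenever $y$ is locally integrable in $Y$.

\begin{assumptions}[Basic hypotheses]\label{a:basic}
The operator $A$ generates a $C_0$-semigroup on $Y$, $B\in\cL(U,Y_{-1})$, $R\in\cL(Y,Z)$, and for every $x\in Y$ there is a control of finite cost.
\end{assumptions}

If $e^{At}$ is exponentially stable, the last requirement is met by $u=0$. The Assumptions~\ref{a:basic} yield a unique optimal pair $(\hat u(\cdot;x),\hat y(\cdot;x))$ for each $x\in Y$, and a non-negative $P\in\cL(Y)$ with $\min J=(Px,x)$. The argument is recalled in Section~\ref{s:main}.

Our second set of hypotheses is a weak version of those of \cite{ABL13,AB}.

\begin{assumptions}[The class $(p,\gamma)$]\label{a:class}
Let $p\in[1,\infty)$ and $\gamma\in(0,1)$. There are $T,c>0$, a strongly measurable $F\colon(0,T)\to\cL(Y,U)$ and an operator $G\in\cL(Y,L^p(0,T;U))$ such that $\|F(t)\|\le c\,t^{-\gamma}$ and, for each $x\in\cD(A^*)$,
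\[
B^*e^{A^*t}x=F(t)x+(Gx)(t)\qquad\text{for a.e. }t\in(0,T).
\]
\end{assumptions}

In \cite[Assumptions~1.1 and 1.4]{AB} this decomposition is required with $G\in\cL(Y,L^p(0,T;U))$ for \emph{all} finite $p$, and both $e^{At}$ and $F(t)$ decay exponentially. Moreover, it is assumed there that for some $\epsilon>0$ and $q\in(1,2)$
\begin{equation}\label{e:epsilon}
\begin{gathered}
G(\cdot)(-A^*)^{-\epsilon}\in\cL(Y,C([0,T];U)),\qquad
R^*R\in\cL(\cD(A^\epsilon),\cD({A^*}^\epsilon)),\\
B^*e^{A^*\cdot}(-A^*)^{\epsilon}\in\cL(Y,L^q(0,T;U)).
\end{gathered}
\end{equation}
For comparison we record what is known in that setting.

\begin{theorem}[\cite{ABL13}, Theorem~1.5; \cite{AB}, Theorem~1.9]\label{t:known}
Under the hypotheses of \cite{AB} just described, the following holds.
\begin{enumerate}
\item[\bf K1.] The optimal states are the orbits of a $C_0$-semigroup on $Y$.
\item[\bf K2.] There is a gain operator $\Gamma\in\cL(\cD(A^\epsilon),U)$ such that, for $x\in\cD(A^\epsilon)$, one has $\hat y\in C([0,\infty);\cD(A^\epsilon))$ and $\hat u=-\Gamma\hat y$.
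\item[\bf K3.] If $\epsilon<1-\gamma$, the domain of the generator is the set \eqref{e:AB}, in which $B^*P$ stands for $\Gamma$.
\end{enumerate}
\end{theorem}

\subsection{The generator and its domain: statement of the main results}

Under the Assumptions~\ref{a:basic} we \emph{define}
\begin{equation}\label{e:AP}
\begin{split}
\cD(A_P)&:=\{x\in Y\colon Px\in\cD(A^*),\ Ax-BB^*Px\in Y\},\\
A_Px&:=Ax-BB^*Px.
\end{split}
\end{equation}
Here $B^*$ has its original meaning. We shall also use its Yosida extension, familiar from the theory of regular linear systems (cf.~\cite{WW}):
\[
B^*_\Lambda\psi:=\lim_{\lambda\to+\infty}\lambda B^*(\lambda-A^*)^{-1}\psi,
\]
defined for those $\psi\in Y$ for which the limit exists in the norm of $U$. It agrees with $B^*$ on $\cD(A^*)$.

\begin{theorem}[Main result]\label{t:main}
Under the Assumptions~\ref{a:basic}, the following statements hold.
\begin{enumerate}
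\item[(i)] The operator $A_P$ is closed and densely defined. Every $\lambda\ge\omega$ belongs to its resolvent set and, with the integral taken in $Y_{-1}$,
\[
(\lambda-A_P)^{-1}x=\int_0^\infty e^{-\lambda t}\hat y(t;x)\,dt,\qquad x\in Y.
\]
\item[(ii)] Let $x\in Y$ and $u\in U$ satisfy $Ax+Bu\in Y$ and
\[
\liminf_{\lambda\to+\infty}\|u+\lambda B^*(\lambda-A^*)^{-1}Px\|_U=0.
\]
Then $x\in\cD(A_P)$ and $u=-B^*Px$. In particular,
\begin{equation}\label{e:maximal}
\cD(A_P)=\{x\in Y\colon Px\in\cD(B^*_\Lambda),\ Ax-BB^*_\Lambda Px\in Y\}.
\end{equation}
\item[(iii)] The operator $A_P$ generates a $C_0$-semigroup if and only if $\hat y(\cdot;x)\in C([0,\infty);Y)$ for every $x\in Y$. In that case $\hat y(t;x)=e^{A_Pt}x$.
\end{enumerate}
\end{theorem}

The condition in (iii) is met whenever $B$ is admissible, for then every state \eqref{e:mild} is continuous in $Y$. The next theorem shows that it is met in the class $(p,\gamma)$ too, for suitable exponents. Set
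\[
\beta:=\min\{1-\gamma,\,1-1/p\},
\]
and note that $1/p<\beta$ is equivalent to $1/p<\min\{1/2,1-\gamma\}$.

\begin{theorem}[Description by fractional powers]\label{t:fractional}
Let the Assumptions~\ref{a:basic} and \ref{a:class} hold with $1/p<\beta$. Then:
\begin{enumerate}
\item[(i)] $A_P$ generates a $C_0$-semigroup, and $\hat y(t;x)=e^{A_Pt}x$ for all $x\in Y$;
\item[(ii)] $B^*_\Lambda P$ is defined and bounded on $(Y,\cD(A))_{1/p,1}$, and for $x\in\cD(A)$ the optimal control is continuous, with $\hat u(0;x)=-B^*_\Lambda Px$;
\item[(iii)] $\cD(A_P)\subseteq(Y,\cD(A))_{\beta,\infty}$;
\item[(iv)] for every $\vartheta\in(1/p,\beta)$ one has $B^*_\Lambda P\in\cL(\cD(A^\vartheta),U)$ and
\begin{equation}\label{e:characterization}
\cD(A_P)=\{x\in\cD(A^\vartheta)\colon Ax-BB^*_\Lambda Px\in Y\}.
\end{equation}
\end{enumerate}
\end{theorem}

When $A$ is boundedly invertible, the condition in \eqref{e:characterization} reads $x-A^{-1}BB^*_\Lambda Px\in\cD(A)$, as in \eqref{e:AB}.

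\begin{corollary}\label{c:AB}
Let the Assumptions~\ref{a:basic} hold, and let the Assumptions~\ref{a:class} hold with a fixed $\gamma$ for all finite $p$. Then $A_P$ generates the optimal state semigroup, $B^*_\Lambda P\in\cL(\cD(A^\vartheta),U)$ for every $\vartheta>0$, and \eqref{e:characterization} is valid for each $\vartheta\in(0,1-\gamma)$.
Under the hypotheses of \cite{AB} one has $\Gamma=B^*_\Lambda P$ on $\cD(A^\epsilon)$. With this extension of $\Gamma$, the conclusion of K3 holds whatever the value of $\epsilon$.
\end{corollary}

\begin{theorem}[Sharpness]\label{t:sharp}
Given $p\in[1,\infty)$ and $\gamma\in(0,1)$, there is a system satisfying the Assumptions~\ref{a:basic} and \ref{a:class}, with $U=\mathbb C$ and $e^{At}$ exponentially stable, which has the following property.
\begin{enumerate}
\item[(a)] If $p\le2$, there is no $\vartheta\in(0,1)$ such that $\cD(A_P)\subseteq\cD(A^\vartheta)$ and $B^*P$ is bounded on $\cD(A_P)$ for the norm of $\cD(A^\vartheta)$.
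\item[(b)] If $p>2$ and $1/p\ge1-\gamma$, there is $x\in Y$ with $\hat y(1;x)\notin Y$. Hence $A_P$ is not a generator.
\item[(c)] If $1/p<\beta$, then $\cD(A_P)\not\subseteq\cD(A^\beta)$, and $B^*_\Lambda P$ is not bounded on $\cD(A)$ for the norm of $\cD(A^{1/p})$.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{t:fractional} holds for the whole class $(p,\gamma)$ exactly when $1/p<\beta$, and in its statement (iv) neither endpoint of the interval can be included.

\begin{remarks}
i) That the optimal dynamics is governed by a \emph{restriction} of \eqref{e:AP} is known for admissible $B$ \cite{FLT} and for the class of \cite{ABL13}. The main point of Theorem~\ref{t:main} is the opposite inclusion, in the strong form (ii). In \cite{AB} the opposite inclusion comes from estimates of difference quotients, and this is where $\epsilon<1-\gamma$ arises. Here it comes from an inequality for the Lur'e form of \cite{OS}, namely Claim~\ref{cl:key} below, which uses no estimate on $e^{At}B$.

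ii) Theorem~\ref{t:main} does not assert the classical Riccati equation on $\cD(A)$, which may fail under its hypotheses \cite{WZ}.
\end{remarks}

\section{From the optimal pairs to the full domain}\label{s:main}

In this section only the Assumptions~\ref{a:basic} are in force. We first describe the optimal pairs by orthogonal projection, as is done in \cite{OS}. A tilde denotes the Laplace transform, and for $\lambda\ge\omega$ we set
\[
N_\lambda:=(\lambda-A)^{-1}B\in\cL(U,Y),\qquad\text{so that}\qquad N_\lambda^*=B^*(\lambda-A^*)^{-1}.
\]
For $\zeta\in Y$ we have $(\lambda-A^*)^{-1}\zeta\to0$ in the graph norm of $A^*$, whence
\begin{equation}\label{e:Nstar}
\lim_{\lambda\to+\infty}\|N_\lambda^*\zeta\|_U=0\qquad\forall\zeta\in Y.
\end{equation}

Let $\cH=L^2(0,\infty;U\times Z)$, and let $\cT$ be the set of all $(x,w)\in Y\times\cH$, $w=(u,z)$, for which \eqref{e:mild}--\eqref{e:output} hold. By uniqueness of Laplace transforms,
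\begin{equation}\label{e:laplace}
(x,w)\in\cT\iff
\tilde z(\lambda)=R(\lambda-A)^{-1}\big(x+B\tilde u(\lambda)\big)\quad\forall\lambda\ge\omega.
\end{equation}
Therefore $\cT$ and $\cT_0:=\{w\colon(0,w)\in\cT\}$ are closed subspaces. The space $\cT_0$ is invariant under right translations, so $\cT_0^\perp$ is invariant under the left translations $w\mapsto w(t+\cdot)$.

For $x\in Y$ the set $\{w\colon(x,w)\in\cT\}$ is a nonempty translate of $\cT_0$. Its element of least norm, denoted by $Wx$, is its only element in $\cT_0^\perp$, and the first component of $Wx$ is $\hat u(\cdot;x)$. The graph of $W$ is the closed subspace $\cT\cap(Y\times\cT_0^\perp)$. Thus $W\in\cL(Y,\cH)$ and $P=W^*W$. If $(x_1,w_1)\in\cT$, then $w_1-Wx_1\in\cT_0$, so that
\begin{equation}\label{e:orth}
(w,w_1)_\cH=(W^*w,x_1)_Y\qquad\forall w\in\cT_0^\perp.
\end{equation}
The Laplace transforms of $\hat u(\cdot;f)$ and $\hat y(\cdot;f)$ at $\lambda\ge\omega$ will be denoted by $K_\lambda f$ and $S_\lambda f$. Then $K_\lambda\in\cL(Y,U)$, $S_\lambda\in\cL(Y)$, and
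\begin{equation}\label{e:SK}
S_\lambda f=(\lambda-A)^{-1}f+N_\lambda K_\lambda f,\qquad
\widetilde{Wf}(\lambda)=(K_\lambda f,RS_\lambda f).
\end{equation}
Finally, let
\[
\cV:=\{(x,u)\in Y\times U\colon Ax+Bu\in Y\}.
\]
For every $v\in U$ the pair $(N_\lambda v,v)$ lies in $\cV$, because $AN_\lambda v+Bv=\lambda N_\lambda v$.

The optimality conditions take the following form.

\begin{lemma}\label{l:adjoint}
If $w=(u,z)\in\cT_0^\perp\cap H^1(0,\infty;U\times Z)$, then $W^*w\in\cD(A^*)$ and
\[
A^*W^*w=-W^*w'-R^*z(0),\qquad B^*W^*w=-u(0).
\]
\end{lemma}

\begin{proof}
Take $(x_1,u_1)\in\cV$, put $f=x_1+Ax_1+Bu_1$, and let $w_1\in H^1$ solve
\[
w_1'+w_1=Wf,\qquad w_1(0)=(u_1,Rx_1).
\]
By \eqref{e:SK},
\begin{gather*}
(\lambda+1)\tilde w_1(\lambda)=\big(u_1+K_\lambda f,\;R(x_1+S_\lambda f)\big),\\
(\lambda-A)(x_1+S_\lambda f)=(\lambda+1)x_1+B(u_1+K_\lambda f).
\end{gather*}
Hence $(x_1,w_1)\in\cT$ by \eqref{e:laplace}. Subtracting this pair from $(f,Wf)$ we get $(Ax_1+Bu_1,w_1')\in\cT$. Also $w'\in\cT_0^\perp$, since $w'$ is a limit of difference quotients of left translates of $w$. By \eqref{e:orth}, the identity $(w',w_1)_\cH+(w,w_1')_\cH+(w(0),w_1(0))=0$ now becomes
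\[
(W^*w'+R^*z(0),x_1)+(W^*w,Ax_1+Bu_1)+(u(0),u_1)=0.
\]
Choosing $u_1=0$ and $x_1\in\cD(A)$, we find $W^*w\in\cD(A^*)$ and the first formula. The identity then reduces to $(B^*W^*w+u(0),u_1)=0$. Since every $u_1\in U$ occurs in some pair of $\cV$, the second formula follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
{\bf 1.} We show that $S_\lambda$ is a right inverse of $\lambda-A_P$. Fix $\lambda\ge\omega$ and $f\in Y$, and set
\[
x=S_\lambda f,\qquad w=\int_0^\infty e^{-\lambda s}(Wf)(s+\cdot)\,ds.
\]
Then $w\in\cT_0^\perp\cap H^1$, $w'=\lambda w-Wf$ and $w(0)=(K_\lambda f,Rx)$. For $\mu\ge\omega$ we have
\begin{gather*}
(\mu-\lambda)\tilde w(\mu)=\big(K_\lambda f-K_\mu f,\;R(S_\lambda f-S_\mu f)\big),\\
(\mu-A)(S_\lambda f-S_\mu f)=(\mu-\lambda)x+B(K_\lambda f-K_\mu f).
\end{gather*}
So $(x,w)$ satisfies the relation in \eqref{e:laplace} at every $\mu\ne\lambda$, and by continuity at $\mu=\lambda$ too. It follows that $w=Wx$ and $w'=W(\lambda x-f)$. Lemma~\ref{l:adjoint} gives $Px\in\cD(A^*)$ and
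\begin{equation}\label{e:step1}
B^*Px=-K_\lambda f,\qquad A^*Px+P(\lambda x-f)+R^*Rx=0.
\end{equation}
By \eqref{e:SK} we have $Ax+BK_\lambda f=\lambda x-f\in Y$. Hence $x\in\cD(A_P)$ and $(\lambda-A_P)S_\lambda f=f$.

\smallskip\noindent
{\bf 2.} For $\xi=(x,u)$ and $\eta=(x_1,u_1)$ in $\cV$, consider the Hermitian (Lur'e) form
\[
\fq(\xi,\eta):=(P(Ax+Bu),x_1)+(Px,Ax_1+Bu_1)+(Rx,Rx_1)+(u,u_1).
\]
If $\xi=(S_\lambda f,K_\lambda f)$, the second term equals $(A^*Px,x_1)+(B^*Px,u_1)$. Thus \eqref{e:step1} yields
\begin{equation}\label{e:null}
\fq\big((S_\lambda f,K_\lambda f),\eta\big)=0\qquad\forall f\in Y,\ \eta\in\cV.
\end{equation}
Now let $\xi=(x,u)\in\cV$ be arbitrary. For $\lambda\ge\omega$ put
\[
f_\lambda:=\lambda x-(Ax+Bu),\qquad v_\lambda:=u-K_\lambda f_\lambda.
\]
Since $x=(\lambda-A)^{-1}f_\lambda+N_\lambda u$, we obtain the splitting
\begin{equation}\label{e:split}
\xi=(S_\lambda f_\lambda,K_\lambda f_\lambda)+\eta_\lambda,\qquad
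\eta_\lambda:=(N_\lambda v_\lambda,v_\lambda).
\end{equation}

\begin{claim}\label{cl:key}
For every $\xi=(x,u)\in\cV$,
\[
\sup_{\lambda\ge\omega}\|v_\lambda\|^2\le\fq(\xi,\xi)\le
\liminf_{\lambda\to+\infty}\|u+\lambda N_\lambda^*Px\|^2.
\]
\end{claim}

Indeed, \eqref{e:null} and \eqref{e:split} give $\fq(\xi,\xi)=\fq(\xi,\eta_\lambda)=\fq(\eta_\lambda,\eta_\lambda)$ for every $\lambda\ge\omega$. The first inequality follows from
\[
\fq(\eta_\lambda,\eta_\lambda)=2\lambda(PN_\lambda v_\lambda,N_\lambda v_\lambda)
+\|RN_\lambda v_\lambda\|^2+\|v_\lambda\|^2\ge\|v_\lambda\|^2.
\]
Next, let $\zeta=P(Ax+Bu)+R^*Rx$, a vector of $Y$ which does not depend on $\lambda$. Then
\[
\fq(\xi,\xi)=\fq(\xi,\eta_\lambda)=(u+\lambda N_\lambda^*Px+N_\lambda^*\zeta,\,v_\lambda)
\le\|u+\lambda N_\lambda^*Px+N_\lambda^*\zeta\|\;\fq(\xi,\xi)^{1/2}.
\]
Letting $\lambda\to+\infty$ and using \eqref{e:Nstar}, we get the second inequality.

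\smallskip\noindent
{\bf 3.} Let $(x,u)$ be as in (ii). By Claim~\ref{cl:key}, $v_\lambda=0$ for every $\lambda\ge\omega$, that is, $(x,u)=(S_\lambda f_\lambda,K_\lambda f_\lambda)$. Step~1 then gives $x\in\cD(A_P)$ and $u=-B^*Px$. Since $B^*_\Lambda$ extends $B^*$, \eqref{e:maximal} follows, and (ii) is proved.

This argument applies in particular to $(x,-B^*Px)$ for any $x\in\cD(A_P)$, and it shows that $x=S_\lambda(\lambda-A_P)x$. Together with step~1, this proves that $\lambda-A_P$ has the bounded inverse $S_\lambda$. In particular, $A_P$ is closed.

If $x\in\cD(A)$, we apply \eqref{e:split} to $(x,0)$. The vectors $v_\lambda$ are bounded by Claim~\ref{cl:key}, so $x-S_\lambda f_\lambda=N_\lambda v_\lambda$ tends weakly to $0$ by \eqref{e:Nstar}. The closure of the subspace $\cD(A_P)$ thus contains $\cD(A)$, and equals $Y$. This proves (i).

\smallskip\noindent
{\bf 4.} If $A_P$ is a generator, then $e^{A_Pt}x$ and $\hat y(t;x)$ have the same Laplace transform for large $\lambda$, so they coincide.

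Conversely, suppose that all optimal states are continuous in $Y$, and put $\Phi(t)x=\hat y(t;x)$. The operator $\Phi(t)$ is bounded from $Y$ into $Y_{-1}$ and has range in $Y$, so $\Phi(t)\in\cL(Y)$ by the closed graph theorem. By \eqref{e:mild}--\eqref{e:output}, the pair $(\Phi(t)x,(Wx)(t+\cdot))$ belongs to $\cT$, and its second component is in $\cT_0^\perp$. Hence $W\Phi(t)x=(Wx)(t+\cdot)$, which implies $\Phi(s)\Phi(t)=\Phi(t+s)$. So $\Phi$ is a $C_0$-semigroup. For large $\lambda$ the resolvent of its generator is $S_\lambda$, and therefore the generator is $A_P$.
\end{proof}

\section{From the full domain to a single fractional power}\label{s:fractional}

We now add the Assumptions~\ref{a:class}, with $1/p<\beta$; in particular $p>2$. In view of Theorem~\ref{t:main}, the main work is to show that the optimal states are continuous and that $B^*_\Lambda P$ is defined on a large space. The first fact is obtained by an $L^r$ bootstrap of the kind used in \cite{LT,ABL13}. For the second one, \cite{ABL13} relies on regularity in space, and so needs \eqref{e:epsilon}. We use instead regularity \emph{in time} of the optimal pair, which follows from minimality alone.

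Below, $c$ denotes constants which do not depend on $x$, and functions given on $(0,\infty)$ are extended by zero to $\R$.

\smallskip
Let $k(t)=e^{-\omega t}B^*e^{A^*t}$. For $t=nT+s$, with $n\ge0$ an integer and $0<s<T$, set
\[
F_1(t)=e^{-\omega t}F(s)e^{A^*nT},\qquad (G_1x)(t)=e^{-\omega t}(Ge^{A^*nT}x)(s).
\]
Then $k(\cdot)x=F_1(\cdot)x+G_1x$ for $x\in\cD(A^*)$. By the choice of $\omega$, we have $G_1\in\cL(Y,L^p(0,\infty;U))$ and, for some $\delta>0$,
\begin{equation}\label{e:phi}
\|F_1(t)\|\le\phi(t):=c\,e^{-\delta n}s^{-\gamma},\qquad \phi\in L^r(0,\infty)\ \text{ for }1\le r<1/\gamma.
\end{equation}
For $v\in L^1\cap L^2(0,\infty;U)$, testing against $\cD(A^*)$ gives, for a.e. $t>0$,
\begin{equation}\label{e:L}
\begin{split}
\int_0^te^{(A-\omega)s}Bv(t-s)\,ds&=\int_0^\infty F_1(s)^*v(t-s)\,ds+G_1^*[v(t-\cdot)]\\
&=:L_1v(t)+L_2v(t).
\end{split}
\end{equation}
The function $L_2v$ is continuous in $Y$ and bounded by $c\|v\|_{L^{p'}}$, where $1<p'<2$. For $g\in L^1(\R;Y)$ we define $\cM g=\cM_1g+\cM_2g$ by
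\[
\cM_1g(t)=\int_0^\infty F_1(s)g(t+s)\,ds,\qquad
\cM_2g=\int_\R\big(G_1g(\tau)\big)(\tau-\cdot)\,d\tau,
\]
the last one being a Bochner integral in $L^p(\R;U)$. These operators commute with translations, and
\begin{equation}\label{e:M2}
\|\cM_2g\|_{L^p}\le c\|g\|_{L^1}.
\end{equation}
By \eqref{e:phi} and Young's inequality,
\begin{equation}\label{e:young}
L_1,\ \cM_1\colon L^r\to L^{r_1}\ \text{ are bounded if }\ 0\le\frac1r-\frac1{r_1}<1-\gamma.
\end{equation}
In particular, both map $L^p$ into $L^\infty$. Since translations are continuous in $L^p$, the images are continuous functions. Finally, if $g\in L^1(\R;\cD(A^*))$, Fubini's theorem gives
\begin{equation}\label{e:Pi}
\cM g=B^*\Pi g,\qquad\text{where}\quad\Pi g(t):=\int_0^\infty e^{(A^*-\omega)s}g(t+s)\,ds.
\end{equation}

The next lemma produces a function $\cM g$ which determines the optimal control at positive times, and the approximations of $B^*_\Lambda Px$ at negative times.

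\begin{lemma}\label{l:costate}
Let $w=(u,z)\in\cT_0^\perp$. For $t\ge0$ set
\begin{equation}\label{e:g}
\psi(t)=W^*[w(t+\cdot)],\qquad g(t)=e^{-\omega t}\big(2\omega\psi(t)+R^*z(t)\big).
\end{equation}
Then
\begin{align}
e^{-\omega t}u(t)&=-\cM g(t)&&\text{for a.e. }t>0,\label{e:positive}\\
N_{\mu+\omega}^*W^*w&=\int_0^\infty e^{-\mu s}\cM g(-s)\,ds&&\text{for all }\mu>0.\label{e:negative}
\end{align}
\end{lemma}

\begin{proof}
The map $w\mapsto g$ is bounded from $\cH$ into $L^1$, and $\cM$ is bounded from $L^1$ into $L^1+L^p$. Averages of left translates show that $\cT_0^\perp\cap H^1$ is dense in $\cT_0^\perp$. We may therefore assume $w\in H^1$.

In this case $\psi$ is bounded and of class $C^1$. Lemma~\ref{l:adjoint}, applied to $w(t+\cdot)$, gives $\psi(t)\in\cD(A^*)$, $\psi'=-A^*\psi-R^*z$ and $B^*\psi=-u$. The function $\psi_\omega=e^{-\omega\cdot}\psi$ thus satisfies $\psi_\omega'=-(A^*-\omega)\psi_\omega-g$. Integrating the derivative of $s\mapsto e^{(A^*-\omega)s}\psi_\omega(t+s)$ over $(0,\infty)$, we find
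\[
\psi_\omega(t)=\Pi g(t),\qquad t\ge0.
\]
Let $J_n=n(n-A^*)^{-1}$. Then $\cM(J_ng)\to\cM g$ in $L^1+L^p$, and $\cM(J_ng)=B^*J_n\Pi g$ by \eqref{e:Pi}. For $t>0$ the last function tends pointwise to $B^*\psi_\omega(t)=-e^{-\omega t}u(t)$, which proves \eqref{e:positive}.

Since $g$ vanishes at negative times, $\cM(J_ng)(-s)=k(s)J_n\psi(0)$ for $s>0$. The Laplace transform of this function at $\mu$ is $N^*_{\mu+\omega}J_nW^*w$. Letting $n\to\infty$ we obtain \eqref{e:negative}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fractional}]
Let $x\in Y$ with $\|x\|_Y=1$, let $w=Wx=(\hat u,\hat z)$, and let $\psi$, $g$ be given by \eqref{e:g}. Put $u_\omega=e^{-\omega\cdot}\hat u$ and $y_\omega=e^{-\omega\cdot}\hat y$. The norms of $u_\omega$, $e^{-\omega\cdot}\hat z$ and $g$ in $L^1\cap L^2$, and that of $\psi$ in $L^\infty$, are at most $c$.

\smallskip\noindent
{\bf 1.} By \eqref{e:L},
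\begin{equation}\label{e:yomega}
y_\omega=e^{(A-\omega)\cdot}x+L_1u_\omega+L_2u_\omega .
\end{equation}
In particular $\hat y$ is locally integrable in $Y$, and $\hat z=R\hat y$. We shall use the continuous embedding
\begin{equation}\label{e:embedding}
L^2\cap(L^{r_1}+L^{r_2})\subseteq L^{r_1},\qquad 2\le r_1\le r_2\le\infty,
\end{equation}
which is seen by splitting a function according to whether its norm exceeds $1$.

Suppose that $\|u_\omega\|_{L^r}\le c$ for some $r\in[2,p)$, and let $r_1\in(r,p]$ satisfy $1/r-1/r_1<1-\gamma$. By \eqref{e:yomega} and \eqref{e:young}, $y_\omega$ is bounded in $L^{r_1}+L^\infty$. By \eqref{e:embedding}, $Ry_\omega$ is bounded in $L^{r_1}$, and so is $g$. Then \eqref{e:positive}, \eqref{e:young} and \eqref{e:M2} show that $u_\omega$ is bounded in $L^{r_1}+L^p$, hence in $L^{r_1}$.

Starting from $r=2$, finitely many such steps give $\|u_\omega\|_{L^p}\le c$. Since $1/p<1-\gamma$, the right hand side of \eqref{e:yomega} is continuous in $Y$ and bounded by $c$. Both sides are continuous in $Y_{-1}$, so they agree for every $t\ge0$. Statement (i) now follows from Theorem~\ref{t:main}(iii). Moreover $\|g\|_{L^p}\le c$, so that
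\begin{equation}\label{e:M1}
\cM_1g\in C_b(\R;U),\qquad\|\cM_1g\|_{L^\infty}\le c.
\end{equation}

\smallskip\noindent
{\bf 2.} Assume in addition that $x\in\cD(A)$, and set $\rho=\|x\|_{\cD(A)}\ge1$.

\begin{claim}\label{cl:time}
For $0<h\le1$ one has $\|w(\cdot-h)-w\|_{L^2(\R)}\le c\,(h\rho)^{1/2}$.
\end{claim}

To see this, we apply no control up to time $h$ and act optimally afterwards:
\[
w_h(t)=\begin{cases}(0,Re^{At}x),&0<t<h,\\ (We^{Ah}x)(t-h),&t>h.\end{cases}
\]
Then $(x,w_h)\in\cT$, so $w_h-w\in\cT_0$ is orthogonal to $w$. Using $\|e^{Ah}x-x\|\le c\min\{1,h\rho\}$, we get
\[
\|w_h-w\|^2=\|w_h\|^2-\|w\|^2
=\int_0^h\|Re^{At}x\|^2dt+(Pe^{Ah}x,e^{Ah}x)-(Px,x)\le c\,h\rho
\]
and
\[
\|w_h-w(\cdot-h)\|^2=\int_0^h\|Re^{At}x\|^2dt+\|W(e^{Ah}x-x)\|^2\le c\,h\rho.
\]
The claim follows from the triangle inequality.

By Claim~\ref{cl:time}, $\|\psi(t-h)-\psi(t)\|\le c(h\rho)^{1/2}$ for $t>h$. In estimating $g(\cdot-h)-g$ in $L^1$, the values of $\psi$ on $(0,h)$ and the variation of the weight $e^{-\omega t}$ contribute at most $ch$. Hence $\|g(\cdot-h)-g\|_{L^1(\R)}\le c(h\rho)^{1/2}$. By \eqref{e:M2} and translation invariance, the function $a=\cM_2g$ satisfies
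\begin{equation}\label{e:a}
\|a\|_{L^p(\R)}\le c,\qquad\|a(\cdot-h)-a\|_{L^p(\R)}\le c\,(h\rho)^{1/2},\quad 0<h\le1.
\end{equation}

\smallskip\noindent
{\bf 3.} The averages $a_h(t)=h^{-1}\int_0^ha(t-s)\,ds$ are continuous and tend to $a$ in $L^p$ as $h\to0$. Furthermore, $a_{2h}-a_h=\frac12(a(\cdot-h)-a)_h$. H\"older's inequality and \eqref{e:a} give
\[
\|a_h\|_{L^\infty}\le c\,h^{-1/p},\qquad\|a_{2h}-a_h\|_{L^\infty}\le c\,\rho^{1/2}h^{1/2-1/p}.
\]
We use the first bound with $h=1/\rho$, and sum the second one over $h=2^{-j}/\rho$, $j\ge1$. The series converges because $p>2$. Thus $a$ is continuous and $\|a\|_{L^\infty}\le c\rho^{1/p}$.

Together with \eqref{e:M1}, this shows that $\cM g$ is continuous on the whole line and bounded by $c\rho^{1/p}$. By \eqref{e:positive}, $\hat u$ is continuous on $[0,\infty)$. By \eqref{e:negative},
\[
\lim_{\mu\to+\infty}\mu N^*_{\mu+\omega}Px=\cM g(0)=-\hat u(0),
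\]
which means that $B^*_\Lambda Px=-\hat u(0)$. Dropping the normalization of $x$, we also have
\[
\sup_{\mu>0}\|\mu N^*_{\mu+\omega}Px\|\le c\,\|x\|_Y^{1-1/p}\|x\|_{\cD(A)}^{1/p},\qquad x\in\cD(A).
\]
Let $X=(Y,\cD(A))_{1/p,1}$. By the $J$-method of interpolation \cite[Chapter~1]{Tri}, $\cD(A)$ is dense in $X$, and each $x\in X$ is the sum in $Y$ of a series of elements $x_j\in\cD(A)$ with
\[
\sum_j\|x_j\|_Y^{1-1/p}\|x_j\|_{\cD(A)}^{1/p}\le c\|x\|_X.
\]
The operators $\mu N^*_{\mu+\omega}P$ are therefore uniformly bounded from $X$ into $U$. They converge on a dense subspace, hence on all of $X$. This proves (ii).

\smallskip\noindent
{\bf 4.} For $\zeta\in\cD(A^*)$ we have $N^*_{\mu+\omega}\zeta=\int_0^\infty e^{-\mu t}k(t)\zeta\,dt$. By \eqref{e:phi} and H\"older's inequality, $\|N_{\mu+\omega}\|\le c(\mu^{\gamma-1}+\mu^{1/p-1})$. Hence $\|N_\lambda\|\le c\lambda^{-\beta}$ for large $\lambda$.

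Let $x\in\cD(A_P)$ and $u=-B^*Px$. Then $A(x-N_\lambda u)=A_Px-\lambda N_\lambda u\in Y$, so $x-N_\lambda u\in\cD(A)$ and
\[
\|N_\lambda u\|_Y+\lambda^{-1}\|x-N_\lambda u\|_{\cD(A)}=O(\lambda^{-\beta}),\qquad\lambda\to+\infty.
\]
This bound on the $K$-functional of $x$ is statement (iii).

\smallskip\noindent
{\bf 5.} For $1/p<\vartheta<\beta$ one has the continuous inclusions
\[
(Y,\cD(A))_{\beta,\infty}\subseteq\cD(A^\vartheta)\subseteq(Y,\cD(A))_{1/p,1};
\]
see \cite[\S\S\,1.3.3 and 1.15.2]{Tri}. By (ii), $B^*_\Lambda P$ is bounded on $\cD(A^\vartheta)$. By (iii), $\cD(A_P)$ is contained in the right hand side of \eqref{e:characterization}. The opposite inclusion follows from \eqref{e:maximal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:AB}]
Given $\vartheta\in(0,1-\gamma)$, apply Theorem~\ref{t:fractional} with $1/p<\min\{\vartheta,\gamma\}$, so that $\beta=1-\gamma$. Boundedness of $B^*_\Lambda P$ for larger $\vartheta$ follows by inclusion.

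Under the hypotheses of \cite{AB}, K2 and Theorem~\ref{t:fractional}(ii) give $\Gamma x=-\hat u(0;x)=B^*_\Lambda Px$ for $x\in\cD(A)\cap\cD(A^\epsilon)$. This set is dense in $\cD(A^\epsilon)$, where both operators are bounded.
\end{proof}

\section{The $p$-$\gamma$ constraint: counterexamples and PDE illustrations}\label{s:examples}

The systems of Theorem~\ref{t:sharp} are built from a hyperbolic and a parabolic component, driven by the same scalar control. Only the hyperbolic one is observed. It produces optimal controls which are no better than $L^p$, and the parabolic one has to respond to them.

\subsection{A hyperbolic component}
Let $2\le p<\infty$ and $\alpha=1/2-1/p$. On $Y_1=L^2(\R)$ define
\[
(A_1x)(\sigma)=(i\sigma-1)x(\sigma),\qquad B_1u=b\,u,\qquad b(\sigma)=(1+\sigma^2)^{-\alpha/2}.
\]
Up to a Fourier transform, this is a damped transport equation. With $x\in Y_1$ we associate
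\[
f(t)=\frac12\int_\R e^{i\sigma t}b(\sigma)x(\sigma)\,d\sigma .
\]
For $\vartheta\ge0$, the map $x\mapsto f$ is an isomorphism of $\cD(A_1^\vartheta)$ onto $H^{\alpha+\vartheta}(\R)$. We have $B_1^*e^{A_1^*t}x=2e^{-t}f(-t)$, and $H^\alpha(\R)\subseteq L^p(\R)$ by the Sobolev embedding. So the Assumptions~\ref{a:class} hold with $F=0$. Also,
\begin{equation}\label{e:hyp-range}
A_1^{-1}b\in\cD(A_1^\vartheta)\iff\vartheta<1-1/p.
\end{equation}

Take $R=I$, and let $L$ be the map which sends $u$ to the state \eqref{e:mild} with $x=0$. Plancherel's theorem in time gives
\[
\|Lu\|^2_{L^2(0,\infty;Y_1)}=\frac1{2\pi}\int_\R m(\xi)|\tilde u(i\xi)|^2d\xi,\qquad
m(\xi)=\int_\R\frac{b(\sigma)^2\,d\sigma}{1+(\xi-\sigma)^2}.
\]
Since $b(\sigma)^2\le c\,b(\xi)^2(1+|\xi-\sigma|)^{2\alpha}$ and $2\alpha<1$, we have $m(\xi)\le c(1+\xi^2)^{-\alpha}$. Thus the Fourier multiplier $m(D)$ is bounded from $H^r(\R)$ into $H^{r+2\alpha}(\R)$ for every $r$. For $x$ with compact support,
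\[
(L^*e^{A_1\cdot}x)(t)=\int_t^\infty B_1^*e^{A_1^*(\tau-t)}e^{A_1\tau}x\,d\tau
=\int_t^\infty e^{-2(\tau-t)}d\tau\;B_1^*e^{A_1t}x=e^{-t}f(t),
\]
and the equality of the outer terms extends to $Y_1$ by density. The optimality condition $(I+L^*L)\hat u=-L^*e^{A_1\cdot}x$ therefore reads
\begin{equation}\label{e:WH}
\hat u=-\mathbf 1_{(0,\infty)}\big(e^{-|\cdot|}f+m(D)\hat u\big)\qquad\text{on }\R.
\end{equation}

\subsection{A parabolic component}
To reach the borderline case $1/p=1-\gamma$ we use a semigroup which is diagonal in a conditional basis, a device taken from \cite{BC,JZ}. Let $Y_2$ be the closed span of the functions $e_k(s)=e^{iks}$, $k\ge1$, in $L^2((-\pi,\pi),|s|^{-1/2}ds)$. These functions all have the same norm, and by a theorem of Babenko \cite{Bab} they form a Schauder basis of $Y_2$.

If $c_k\ge0$, then $|\sum_{k\le n}c_ke_k(s)|\ge\frac12\sum_{k\le n}c_k$ for $|s|\le1/n$. Integrating the square over this interval, we obtain
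\begin{equation}\label{e:babenko}
\sum_kc_ke_k\in Y_2,\quad c_k\ge0\qquad\Longrightarrow\qquad\sum_{k\le n}c_k=O(n^{1/4}).
\end{equation}
Set $e^{A_2t}\sum c_ke_k=\sum e^{-2^kt}c_ke_k$. The multipliers are monotone in $k$, so summation by parts gives $\|e^{A_2t}\|\le c\,e^{-2t}$. This is a $C_0$-semigroup, with $A_2e_k=-2^ke_k$. For $\gamma\in(0,1)$ let $B_2=\sum2^{k\gamma}e_k$, in the sense that $A_2^{-1}B_2=-\sum2^{k(\gamma-1)}e_k\in Y_2$. Then
\begin{equation}\label{e:par}
\|e^{A_2t}B_2\|\le c\sum_k2^{k\gamma}e^{-2^kt}\le c\,t^{-\gamma}e^{-t},\qquad
A_2^{-1}B_2\notin\cD(A_2^{1-\gamma}).
\end{equation}
The last assertion holds because no element of $Y_2$ has all its coefficients equal to $1$.

\subsection{The composite system}
Let $\Sigma(p,\gamma)$ be the system
\[
Y=Y_1\times Y_2,\quad A=\operatorname{diag}(A_1,A_2),\quad Bu=(B_1u,B_2u),\quad R(x_1,x_2)=x_1.
\]
It is exponentially stable and satisfies the Assumptions~\ref{a:class}, with $G$ coming from the first component and $F$ from the second one. Its optimal control is given by \eqref{e:WH}, with $f$ associated with $x_1$.

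\begin{proof}[Proof of Theorem~\ref{t:sharp}]
{\bf 0.} Consider either $\Sigma(p,\gamma)$ or its hyperbolic component alone. By \eqref{e:WH}, the optimal controls do not all vanish. By \eqref{e:step1} there is then $x\in\cD(A_P)$ with $B^*Px\ne0$. Since $x-A^{-1}BB^*Px\in\cD(A)$ and $U=\mathbb C$, for $\vartheta\in(0,1)$ we have
\begin{equation}\label{e:necessary}
\cD(A_P)\subseteq\cD(A^\vartheta)\quad\Longrightarrow\quad A^{-1}B\in\cD(A^\vartheta).
\end{equation}

\smallskip\noindent
{\bf 1.} To prove (a), take the hyperbolic component alone, with $\alpha=0$. It belongs to the class $(p,\gamma)$ for all $p\le2$ and all $\gamma$. Here $m\equiv\pi$, so $\hat u(t)=-(1+\pi)^{-1}e^{-t}f(t)$, and $\|K_\lambda\|$ is a positive multiple of $(\lambda+1)^{-1/2}$.

Suppose that some $\vartheta$ has the two properties in (a). Then $\vartheta<1/2$, by \eqref{e:necessary} and \eqref{e:hyp-range}. For large $\lambda$, direct computation gives
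\[
\|(\lambda-A_1)^{-1}\|_{\cL(Y_1,\cD(A_1^\vartheta))}\le c\lambda^{\vartheta-1},\qquad
\|N_\lambda\|_{\cL(\mathbb C,\cD(A_1^\vartheta))}\le c\lambda^{\vartheta-1/2}.
\]
By \eqref{e:SK}, the norm of $S_\lambda$ from $Y_1$ into $\cD(A_1^\vartheta)$ is $O(\lambda^{\vartheta-1})$. Since $K_\lambda=-B^*PS_\lambda$, we get $\lambda^{-1/2}=O(\lambda^{\vartheta-1})$, which is false.

\smallskip\noindent
{\bf 2.} To prove (b) we may assume $\gamma=1-1/p$, since the class $(p,\gamma)$ grows with $\gamma$. Take $\Sigma(p,\gamma)$, and note that $\alpha>0$. Choose a non-negative $\varphi\in C_c^\infty(1,2)$, $\varphi\ne0$, and set
\[
f=\sum_{j\ge1}j^{-2/3}f_j,\qquad f_j(t)=2^{j/p}\varphi(2^j(1-t)).
\]
For $r\ge0$ we have $\|f_j\|_{H^r}\le c_r2^{j(r-\alpha)}$. Hence, for $i\le j$,
\[
|(f_i,f_j)_{H^\alpha}|\le\|f_i\|_{H^{2\alpha}}\|f_j\|_{L^2}\le c\,2^{-\alpha(j-i)}.
\]
As $(j^{-2/3})\in\ell^2$, the series converges in $H^\alpha(\R)$. Thus $f$ is associated with some $x_1\in Y_1$, and we take $x=(x_1,0)$.

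By \eqref{e:WH}, the second component of $-\hat y(1;x)$ is
\[
\int_0^1e^{A_2(1-t)}B_2\,e^{-t}f(t)\,dt+\int_0^1e^{A_2(1-t)}B_2\,(m(D)\hat u)(t)\,dt.
\]
The function $m(D)\hat u$ is in $H^{2\alpha}(\R)$, hence in $L^r(\R)$ for some $r>p=1/(1-\gamma)$. By \eqref{e:par}, the second integral belongs to $Y_2$. If the first one belonged to $Y_2$, its coefficients would be
\[
c_k=2^{k\gamma}\int_0^1e^{-2^k(1-t)}e^{-t}f(t)\,dt\ge c\,2^{k(\gamma-1+1/p)}k^{-2/3}=c\,k^{-2/3},
\]
where $c>0$ and we have kept only the term $j=k$ of $f$. Then $\sum_{k\le n}c_k\ge c\,n^{1/3}$, contrary to \eqref{e:babenko}. So $\hat y(1;x)\notin Y$, and $A_P$ is not a generator by Theorem~\ref{t:main}(iii).

\smallskip\noindent
{\bf 3.} To prove (c), take $\Sigma(p,\gamma)$ again. By \eqref{e:hyp-range} and \eqref{e:par} we have $A^{-1}B\notin\cD(A^\beta)$, so \eqref{e:necessary} gives the first assertion.

Next let $x=(x_1,0)$, with $f$ in the Schwartz class. Then $x\in\cD(A)$, and $\|x\|_{\cD(A^{1/p})}$ is equivalent to $\|f\|_{H^{1/2}}$. Multiplication by $\mathbf 1_{(0,\infty)}$ and by $e^{-|t|}$ is bounded on $H^r(\R)$ for $0\le r<1/2$. Starting from $\|\hat u\|_{L^2}\le\|f\|_{L^2}$ and using \eqref{e:WH} finitely many times, we obtain $\|\hat u\|_{H^r}\le c_r\|f\|_{H^{1/2}}$ for each such $r$. Choose $r$ with $r+2\alpha>1/2$. By Theorem~\ref{t:fractional}(ii), \eqref{e:WH} and the Sobolev embedding,
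\[
|B^*_\Lambda Px-f(0)|=|(m(D)\hat u)(0)|\le c\|f\|_{H^{1/2}}.
\]
The functional $f\mapsto f(0)$ is unbounded for the norm of $H^{1/2}(\R)$, and the second assertion follows.
\end{proof}

\subsection{Consequences for PDE}
\emph{Coupled hyperbolic-parabolic systems.} Section~3 of \cite{AB} reviews three models which satisfy the Assumptions~\ref{a:basic}, and the Assumptions~\ref{a:class} for all finite $p$. For the thermoelastic plate and the acoustic-structure interaction, $\gamma$ can be taken arbitrarily close to $3/4$. For the fluid-elasticity interaction it can be taken arbitrarily close to $1/4$. Corollary~\ref{c:AB} gives \eqref{e:characterization} for each $\vartheta\in(0,1/4)$ in the first two cases, and for each $\vartheta\in(0,3/4)$ in the third one.

Any bounded observation is allowed, for instance the energy contained in an arbitrary measurable subset of the spatial domain. The trace estimates for the time derivative of the parabolic variable, which correspond to the last condition in \eqref{e:epsilon}, are not needed for this conclusion.

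\smallskip
\emph{The wave equation with Dirichlet control.} Let $\Omega$ be a smooth bounded domain, and consider $w_{tt}=\Delta w$ in $\Omega$ with $w=u$ on $\partial\Omega$. Take $U=L^2(\partial\Omega)$ and $Y=L^2(\Omega)\times H^{-1}(\Omega)$, normed so that $A$ is skew-adjoint. The control operator is admissible, and the finite cost condition holds for every bounded $R$ by exact controllability; see \cite{FLT}. The free dynamics is not stable, so this system lies outside the framework of \cite{AB}.

Let $D$ denote harmonic extension from the boundary. For $x=(w_0,w_1)\in Y$, the condition $Ax+Bu\in Y$ means that $w_1\in L^2(\Omega)$ and $w_0-Du\in H^1_0(\Omega)$. By Theorem~\ref{t:main}, the generator of the optimal state semigroup has domain
\[
\big\{x=(w_0,w_1)\in L^2(\Omega)^2\colon Px\in H^1_0(\Omega)\times L^2(\Omega),\ \ w_0+DB^*Px\in H^1_0(\Omega)\big\}.
\]

\end{document}
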